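# A Linear Lower Bound on Cost Evaluations for a Production-Transportation Problem with a Capacitated Head Factory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Utsunomiya solved a production-transportation problem with $m$ branch factories, $n$ warehouses and a head factory of capacity $b$, using $O(nb)$ evaluations of each concave production cost. We show that the linear dependence on $b$ cannot be improved when the costs are given by an oracle. For every $\varepsilon>0$ there is a fixed $m$ for which every algorithm, even a randomized one, needs $\Omega(b)$ evaluations on instances with at most $b^\varepsilon$ warehouses. The bound is tight up to a factor depending on $\varepsilon$ and uses no complexity assumption.

**Key words:** Concave minimization, production-transportation problem, resource allocation problem, oracle complexity, parametric knapsack problem.

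## 1. Introduction

This paper concerns the amount of cost information needed to solve the following planning problem.

A company supplies $n$ warehouses, grouped into $m$ regions. Each region has a branch factory, which serves that region only and has a nondecreasing concave production cost. A head factory can serve all regions. The company wants a cheapest production and shipping plan, but it learns a production cost only by asking for its value at one output level at a time.

Kuno and Utsunomiya [8] introduced two versions of the problem:

(P1): The head factory produces free of charge, up to a capacity $b$.

(P2): The head factory has unlimited capacity and a concave cost of its own.

Their dynamic program for (P1) evaluates each cost $O(nb)$ times. One might expect concavity to make most of these evaluations unnecessary. For $m=1$, about $n$ evaluations suffice by the work of Tuy *et al.* [11]. For allocation problems with convex costs, the dependence on the budget is logarithmic; see Hochbaum [6], who also proved lower bounds. We will show, however, that for every $\varepsilon>0$ and a suitable constant $m$, solving (P1) with $n\le b^\varepsilon$ takes $\Theta(b)$ evaluations in the worst case. Hence no bound $C(m)\,n^\alpha b^\beta$ with constant exponents and $\beta<1$ is possible.

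The closest earlier work counts the vertices of planar projections of combinatorial problems. Carstensen [3] constructed parametric knapsack problems with superpolynomially many break points, using large weights. Superpolynomial bounds for parametric shortest paths are due to Carstensen and to Mulmuley and Shah [9]; see also [4]. Nikolova *et al.* [10] related such counts to quasi-convex maximization, and Bernholt *et al.* [2] studied the vertices of a constrained sum of two planar sets. Our problem requires a much denser family of vertices: they must occupy a constant fraction of all possible total weights, although there are only $b^\varepsilon$ items. The lower bound of Abboud *et al.* [1] for subset sum is nearly linear in the target, but it assumes the strong exponential time hypothesis and concerns running time.

In Section 2 we reduce the lower bound to a counting problem for multiple-choice knapsacks. In Section 3 we construct the required knapsacks and prove the main theorem. In Section 4 we show that $m$ has to grow as $\varepsilon$ decreases, and that (P2) needs only $O(n)$ evaluations.

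## 2. Reduction of the Lower Bound to a Counting Problem

Let the nonempty regions $V_1,\dots,V_m$ partition the warehouses. The problem is

$$
(\mathrm{P1})\quad\left|\;
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^m\sum_{j\in V_i}(c_{0j}x_{0j}+c_{ij}x_{ij})+\sum_{i=1}^m f_i(a_i-y_i)\\
\text{subject to}&\displaystyle\sum_{i=1}^m y_i\le b,\qquad \sum_{j\in V_i}x_{0j}=y_i,\\
&x_{0j}+x_{ij}=d_j,\quad x_{0j},x_{ij}\ge0,\qquad j\in V_i,\ i=1,\dots,m.
\end{array}\right.
$$

Here $b$ and the $d_j$ are positive integers, $a_i=\sum_{j\in V_i}d_j$, the transportation costs are nonnegative, and the $f_i:\mathbb R\to\mathbb R$ are nondecreasing and concave.

An *evaluation* returns the exact value of one $f_i$ at one real point. All other data are known, and computation is free. An algorithm may be adaptive and randomized. It must return an optimal solution with probability at least $2/3$ on every instance, and we count its evaluations in the worst case.

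### 2.1. The Master Problem

We recall the decomposition in [8, Section 2]. Let $g_i(y_i)$ be the least transportation cost in region $i$ when the head factory sends it $y_i$ units. This cost is attained by serving the warehouses in increasing order of $c_{0j}-c_{ij}$. Thus $g_i$ is convex, and affine between the partial sums $0=a_{i0}<\dots<a_{i|V_i|}=a_i$ of the demands in this order. We call these sums the *break points*. With $h_i(y)=f_i(a_i-y)+g_i(y)$, problem (P1) is equivalent to

$$
(\mathrm{MP1})\qquad \text{minimize }\sum_{i=1}^m h_i(y_i)\quad\text{subject to }\sum_{i=1}^m y_i\le b,\quad 0\le y_i\le a_i .
$$

Each $h_i$ is concave between consecutive break points. Hence (MP1) has an optimal solution in which either all $y_i$ are break points, or all but one are and $\sum_i y_i=b$. Such a solution is integral, so $m(b+1)$ evaluations always suffice.

We need a converse of the decomposition.

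**LEMMA 2.1.** *Let $h$ be continuous, piecewise linear and strictly decreasing on $[0,a]$. Suppose $[0,a]$ is divided into $r$ intervals with integral ends, on each of which $h$ is concave. Then there is a region with $r$ warehouses for which $h_i-h$ is constant and all slopes of $f_i$ are at least $1$.*

*Proof.* Let $\Theta\ge1$ bound the absolute slopes of $h$. Give the $l$th warehouse a demand equal to the length of the $l$th interval, and costs $c_{0j}=l\Theta$, $c_{ij}=0$. Then $g_i$ has slope $l\Theta$ on that interval, so $h-g_i$ is concave with slopes at most $-1$. Put $f_i(z)=(h-g_i)(a-z)-(h-g_i)(a)$ on $[0,a]$ and extend it affinely. □

### 2.2. Exposed Weights

A *choice system* consists of finitely many finite classes of items. Every item has an integral weight and a real cost. A *selection* takes one item from each class. Let $F(v)$ be the least cost of a selection of total weight $v$, or $+\infty$ if there is none.

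A *window* is a finite set of consecutive integers. A point $v$ of a window is *exposed* if $F(v)$ is finite and, for some real $\lambda$,

$$
F(v)-\lambda v<F(v')-\lambda v'\quad\text{for every other }v'\text{ in that window}. \tag{2.1}
$$

The next proof uses the standard device of hiding a small dip in the objective.

**LEMMA 2.2.** *Consider a choice system with $r$ classes and $\nu$ items, in which each class has at least two distinct weights and any two total weights differ by at most $b$. Suppose $t$ disjoint windows contain $E$ exposed points altogether. Then (P1) with $m=r+1$, $n\le\nu+2t+1$ and capacity $b$ requires at least $(E-2t)/3-1$ evaluations.*

*Proof.* Translate the weights so that the least weight in each class is zero. All total weights then lie in $[0,b]$. Discard windows with fewer than three exposed points, and shorten the others until their ends are exposed. At least $E-2t$ exposed points remain in the interiors of the windows. We may assume $E>2t$.

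On the real interval spanned by each window, let $\check F$ be the greatest convex function below $F$. By (2.1) there is $\delta\in(0,1)$ such that every exposed $v$, with its own $\lambda$, satisfies

$$
F(v')\ge F(v)+\lambda(v'-v)+\delta|v'-v|
$$

throughout its window. Hence $\check F(v)=F(v)$, and at an interior exposed point the slope of $\check F$ increases by at least $2\delta$.

We define functions $\tilde h_i$ at integers and interpolate linearly. Let $H$ be a large number.

- For $i\le r$, let $a_i$ be the largest weight in class $i$. On $[0,a_i]$, let $\tilde h_i(y)$ be the least cost of an item of weight $y$ in that class, or $H$ if there is none.
- Let $a_m=b$. On $[0,b]$, let $\tilde h_m(y)=-\check F(b-y)$ if $b-y$ is in a window, and $H$ otherwise.

Take $H$ larger than $m$ times the absolute value of every other value used. For $i\le r$, the function $\tilde h_i$ is concave between consecutive item weights. The function $\tilde h_m$ is concave on each of at most $2t+1$ intervals. Every integral $\mathbf y$ with $\sum_i y_i=b$ satisfies $\sum_i\tilde h_i(y_i)\ge0$. For each exposed $v$, equality is attained with $y_m=b-v$.

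Choose $\Theta$ exceeding all absolute slopes of the $\tilde h_i$ by at least $1$. Apply Lemma 2.1 to the functions $\tilde h_i(y)-\Theta y$, and call the result the base instance. For each interior exposed $v$, form another instance by subtracting $\delta\max\{0,1-|z-v|\}$ from $f_m(z)$. The new $f_m$ is still concave and nondecreasing.

In this instance $h_m$ is strictly decreasing and $a_m=b$, so every optimal solution has $\sum_i y_i=b$. Every integral optimal solution has $y_m=b-v$, since this is the only integer at which the cost was lowered. Any feasible point with sum $b$ is a convex combination of integral points with sum $b$ in the same unit cube, on which the objective is affine. Thus *every* optimal solution has $y_m=b-v$.

Fix the random choices of an algorithm using at most $s$ evaluations, and run it on the base instance. Each answer is changed in at most two of the modified instances. On all unaffected instances the algorithm gives the same output, which is correct for at most one of them. Its success probability on a uniformly chosen modified instance is therefore at most $(2s+1)/(E-2t)$. Averaging over the random choices proves the lemma. □

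## 3. Construction of Hard Instances of (P1)

We now construct a choice system with few items and $\Omega(b)$ exposed points. In each window these points will correspond to strings $(z_1,\dots,z_T)$ of large digits.

To expose all these strings we use a cost containing the products $z_\sigma z_\rho$. No class can record a whole string, since it would then have too many items. We therefore compute each product from short *shares* of a digit, by evaluation and interpolation as in Toom–Cook multiplication [7]. The classes are tied together by linear equations, called *channels*, which are encoded in the weights.

A separate channel for each share would create too many windows. We will instead use every channel $L$ times. Its Lagrange multiplier is then a sum of $L$ prices, and each class records enough information to cancel those prices that would disturb it.

Fix an integer $L\ge2$. Throughout this section, constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$.

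### 3.1. Assignment of Channels

For an integer $Q$ to be chosen, let $T=LQ$. Divide the *rows* $\rho=1,\dots,T$ into $L$ consecutive *phases* of $Q$ rows each. A *cell* is a pair $(\rho,e)$ with $1\le e\le Q$. The *column* $(t,e)$ consists of the cells $(\rho,e)$ with $\rho$ in phase $t$.

Let $\varphi,\psi$ map the cells to a set $\mathcal N$ of size $Q^2$, each bijectively on every phase. A set of rows and columns is *closed* if it obeys two rules.

(a) If it contains a row $\rho$ of phase $t$, and $\varphi(\rho,e)=\varphi(\rho',e')$ with $\rho'\ne\rho$, then it contains the columns $(1,e'),\dots,(t,e')$.

(b) If it contains the column of a cell $(\rho,e)$, and $\psi(\rho,e)=\psi(\rho',e')$ with $\rho'<\rho$, then it contains the row $\rho'$.

In both rules $\rho$ and $\rho'$ necessarily lie in different phases.

**LEMMA 3.1.** *There are an even $Q\ge4$ and maps $\varphi,\psi$ such that every row and every column belongs to a closed set with at most $Q/(L^2+L)$ members.*

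*Proof.* Let $\mathcal H$ be the set of pairs $\eta=(\alpha,\alpha')$ of maps from $\{1,\dots,L\}$ to itself without fixed points. Put $q=2L|\mathcal H|(L^2+L)$ and $Q=q^{|\mathcal H|}$. Identify $\{1,\dots,Q\}$ with $\mathbb Z_q^{\mathcal H}$. The *index* of a row is its position $j$ within its phase, and the index of the column $(t,e)$ is $e$. Let

$$
\mathcal N=\{x\in\mathbb Z_q^3: x_1+x_2+x_3=0\}^{\mathcal H}.
$$

Each triple is determined by any two of its entries.

For a map $\alpha$ without fixed points, consider the graph with edges $\{t,\alpha(t)\}$. Every subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. Hence the graph has a proper coloring $\chi_\alpha$ with colors $1,2,3$.

Let $\rho$ have phase $t$ and index $j$. In coordinate $\eta=(\alpha,\alpha')$,

- $\varphi(\rho,e)$ is the triple with $e_\eta$ in position $\chi_\alpha(t)$ and $j_\eta$ in position $\chi_\alpha(\alpha(t))$;
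- $\psi(\rho,e)$ is the triple with $j_\eta$ in position $\chi_{\alpha'}(t)$ and $e_\eta$ in position $\chi_{\alpha'}(\alpha'(t))$.

Both maps are bijective on every phase. If rule (a) is applied with $\rho'$ in phase $\alpha(t)$, then position $\chi_\alpha(\alpha(t))$ shows that $e'_\eta=j_\eta$. Likewise, if rule (b) is applied with $\rho'$ in phase $\alpha'(t)$, then the index $j'$ of $\rho'$ satisfies $j'_\eta=e_\eta$.

Now take any chain of applications of the rules. The phases of its rows strictly decrease, and so do those of its columns. Each rule is thus applied at most once from any phase $t$. We can therefore choose one pair $\eta=(\alpha,\alpha')$ that describes all steps of the chain, and coordinate $\eta$ of the index is constant along it.

So every row or column reached from a given one has an index agreeing with the initial index in some coordinate. There are at most $2L|\mathcal H|Q/q=Q/(L^2+L)$ such rows and columns. □

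### 3.2. Shares of a Digit

Fix $Q,\varphi,\psi$ as in Lemma 3.1, and put $k=Q/2$ and $A=Q^k$. The size of the instance is governed by an integer $N\ge1$. Let

$$
B=A^{N^2},\quad W=B^k,\quad U_0=kA^kB,\qquad U_i=A^{4i-2},\quad K_i=A^{ki^2}\quad(1\le i\le N).
$$

Shares will lie in the set

$$
S=\prod_{i=1}^N\{0,\dots,U_i-1\},\qquad\text{with}\quad \|s\|^2=\sum_{i=1}^NK_is_i^2 .
$$

Note that $|S|=B^2$, whereas a digit will have about $B^k$ values.

**LEMMA 3.2.** *There are a set $D\subseteq\{0,\dots,W-1\}$ with $|D|\ge W/2$, functions $\operatorname{val},\kappa:D\to\mathbb R$, and functions $Z_e:D\to\mathbb Z$, $s_e:D\to S$, $P_e:S\to\mathbb R$ for $e=1,\dots,Q$, such that for all $z,z'\in D$ and $s,s'\in S$:*

(i) $0\le\operatorname{val}(z)\le2W$ *and* $\kappa(z')-\kappa(z)-\operatorname{val}(z)(z'-z)\ge\frac12(z'-z)^2$;

(ii) $\sum_{e=1}^Q P_e(s_e(z'))\,Z_e(z)=\operatorname{val}(z')\,z$;

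(iii) $|Z_e(z)|\le U_0$, $\;U_0|P_e(s)|=O(W^2)$, *and* $U_0|P_e(s)-P_e(s')|=O(W\|s-s'\|^2)$;

(iv) $\sum_{i=1}^N2^iU_iK_i\,|s_{e,i}(z)-s_{e,i}(z')|=O((z-z')^2)$.

*Proof.* Let $\theta=A+1/B$. Since $kN^2\le AB/2$, we have $\theta^l\le2A^l$ for $l\le kN^2$. For $0\le z<W$, write $z=\sum_l x_lA^l$ in base $A$ and put $\operatorname{val}(z)=\sum_l x_l\theta^l\le2W$. If adding one to $z$ causes $l$ carries, then

$$
\operatorname{val}(z+1)-\operatorname{val}(z)=\theta^l-(A-1)\frac{\theta^l-1}{\theta-1}\ge1 .
$$

Define $\kappa(0)=0$ and $\kappa(z+1)-\kappa(z)=\frac12(\operatorname{val}(z)+\operatorname{val}(z+1))$. Summing these differences between $z$ and $z'$ gives (i).

Write also $z=\sum_{l<k}z^{(l)}B^l$ in base $B$, and define the polynomials

$$
X_p(\tau)=\sum_{l<k}x_{kp+l}\,\tau^l\quad(0\le p<N^2),\qquad Z(\tau)=\sum_{l<k}z^{(l)}(\tau-A)^{k-1-l}.
$$

They satisfy

$$
\operatorname{val}(z)=\sum_p\theta^{kp}X_p(\theta),\qquad z=B^{k-1}Z(\theta). \tag{3.1}
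$$

For $1\le e\le Q$ we have $0\le X_p(e)<A^2$ and $|Z(e)|\le U_0$. Put $Z_e(z)=Z(e)$.

Let *block* $i$ consist of the $2i-1$ indices $p$ with $(i-1)^2\le p<i^2$. For $s\in S$, label the base-$A^2$ digits of $s_i$ as $s[p]$, with $p$ running through block $i$. Define $s_e(z)$ to be the element $s\in S$ with $s[p]=X_p(e)$ for all $p$.

By Lagrange interpolation there are $\gamma_1,\dots,\gamma_Q$ such that $g(\theta)=\sum_e\gamma_e g(e)$ for every polynomial $g$ of degree below $Q$. They are $O(1)$ because $A\le\theta\le A+1$. Put

$$
P_e(s)=B^{k-1}\gamma_e\sum_p\theta^{kp}s[p]. \tag{3.2}
$$

The product of the polynomial $X_p$ of $z'$ and the polynomial $Z$ of $z$ has degree below $Q$. Applying the interpolation formula to it and using (3.1) gives (ii).

Block $i$ contributes $O(K_i)$ to the sum in (3.2). Moreover $\sum_iK_i=O(W)$ and $U_0B^{k-1}=O(W)$. Since $s_i\ne s_i'$ implies $(s_i-s_i')^2\ge1$, we obtain (iii).

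Finally, let $D$ consist of those $z$ for which

$$
z\bmod A^{k(i-1)^2}<(1-2^{-i})A^{k(i-1)^2},\qquad i=2,\dots,N.
$$

Condition $i$ excludes at most $2^{-i}W$ numbers, so $|D|\ge W/2$. Suppose $z,z'\in D$ and $s_{e,i}(z)\ne s_{e,i}(z')$. Then $z$ and $z'$ have different quotients on division by $A^{k(i-1)^2}$, whence $|z-z'|\ge2^{-i}A^{k(i-1)^2}$. The $i$th term in (iv) is therefore at most

$$
8^iA^{8i+ki^2-2k(i-1)^2}(z-z')^2 .
$$

The coefficients have a finite sum over all $i\ge1$, which proves (iv). □

### 3.3. The Choice System

Let $\Gamma$ be an integer with $\Gamma^2>Q^2T$, to be fixed in Lemma 3.3. Put

$$
w_\rho=(\Gamma^2W)^{T-\rho},\qquad \Lambda=(\Gamma^2W)^T,\qquad G=LQ^2,\qquad R_i=2^{i+4}GU_i\quad(0\le i\le N).
$$

A *channel* is a pair $(\omega,i)$ with $\omega\in\mathcal N$ and $0\le i\le N$. A *port* is a triple $p=(\rho,e,i)$, where $(\rho,e)$ is a cell and $0\le i\le N$. It lies on the channel $(\varphi(\rho,e),0)$ if $i=0$, and on $(\psi(\rho,e),i)$ otherwise. Every channel has $L$ ports, one from each phase.

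Let $\mathcal B$ be the box of integer vectors $\boldsymbol\tau$, indexed by the channels, with

$$
-GU_i\le\tau_{\omega i}<R_i+GU_i,
$$

and let $M=|\mathcal B|$. Mixed-radix notation gives a linear form $\beta$ with positive integral coefficients that maps $\mathcal B$ bijectively onto $M$ consecutive integers.

**CONSTRUCTION A.** For each $\omega\in\mathcal N$, form one class as follows.

*Step 1.* Take the $L$ rows $\rho$ with $\psi(\rho,e)=\omega$ for some $e$. For each of the $L$ cells $(\rho,e)$ with $\varphi(\rho,e)=\omega$, take the columns $(1,e),\dots,(L,e)$. A union of closed sets is closed, so by Lemma 3.1 all of these lie in a closed set with at most $Q$ members. Let $\mathcal R$ be its set of rows and $\mathcal C$ the set of cells in its columns.

*Step 2.* Create one item for each choice of

$$
\hat z_\rho\in D\ \ (\rho\in\mathcal R),\qquad \hat s_{\rho e}\in S\ \ ((\rho,e)\in\mathcal C),\qquad r_i\in\{0,\dots,R_i-1\}\ \ (0\le i\le N).
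$$

We call the $r_i$ its *slacks*.

*Step 3.* Define the *loads* of the item on the ports by $u_{\rho e0}=Z_e(\hat z_\rho)$ for $\rho\in\mathcal R$, and $u_{\rho ei}=(\hat s_{\rho e})_i$ for $(\rho,e)\in\mathcal C$ and $i\ge1$. All other port loads are zero. Its load on a channel is the sum of its loads on the ports of that channel, plus $r_i$ if the channel is $(\omega,i)$. Let $\mathbf u$ be the vector of channel loads. For a port $p$, let $\bar u_p$ be the load on the channel of $p$ minus $u_p$.

*Step 4.* Define the *estimated prices* of the item by

$$
\hat\pi_{\rho e0}=w_\rho\sum_{\sigma<\rho,\ (\sigma,e)\in\mathcal C}w_\sigma P_e(\hat s_{\sigma e}),\qquad
\hat\pi_{\rho ei}=\begin{cases}-2\Gamma^{-1}w_\rho^2K_i\,s_{e,i}(\hat z_\rho),&\rho\in\mathcal R,\\0,&\rho\notin\mathcal R,\end{cases}\quad(i\ge1).
$$

*Step 5.* Give the item the *offset* $\ell=\sum_{\rho\in\mathcal R}w_\rho\hat z_\rho$, the weight $\Lambda\beta(\mathbf u)+\ell$, and the cost

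$$
c=\sum_{\rho\in\mathcal R}w_\rho^2\kappa(\hat z_\rho)+\Gamma^{-1}\sum_{(\rho,e)\in\mathcal C}w_\rho^2\|\hat s_{\rho e}\|^2-\sum_p\hat\pi_p\bar u_p .\qquad\square
$$

An item *agrees* with $\mathbf z\in D^T$ if $\hat z_\rho=z_\rho$ on $\mathcal R$ and $\hat s_{\rho e}=s_e(z_\rho)$ on $\mathcal C$. Its slacks may be arbitrary. Given $\mathbf z$, define $\lambda=\sum_\sigma w_\sigma\operatorname{val}(z_\sigma)$ and the *prices*

$$
\pi_{\rho e0}=w_\rho\sum_{\sigma<\rho}w_\sigma P_e(s_e(z_\sigma)),\qquad
\pi_{\rho ei}=-2\Gamma^{-1}w_\rho^2K_i\,s_{e,i}(z_\rho)\quad(i\ge1).
$$

Let $\boldsymbol\mu$ assign to each channel the sum of the prices of its ports.

**LEMMA 3.3.** *There is a choice of $\Gamma$, depending only on $L$, such that for every $N$ and $\mathbf z\in D^T$, the items of a class that minimize*

$$
\Phi=c-\lambda\ell+\boldsymbol\mu\cdot\mathbf u
$$

*are exactly those that agree with $\mathbf z$.*

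*Proof.* The implied constants in this proof are independent of $\Gamma$. We have $\boldsymbol\mu\cdot\mathbf u=\sum_p\pi_p(u_p+\bar u_p)$. For $\rho\in\mathcal R$, Lemma 3.2(ii) gives

$$
\sum_e\pi_{\rho e0}u_{\rho e0}=w_\rho\hat z_\rho\sum_{\sigma<\rho}w_\sigma\operatorname{val}(z_\sigma).
$$

The terms $\pi_pu_p$ with $i\ge1$ complete the squares in $c$. Hence, up to a constant independent of the item, $\Phi=\Phi_1+\Phi_2+\Phi_3$, where

$$
\begin{aligned}
\Phi_1&=\sum_{\rho\in\mathcal R}w_\rho^2\bigl(\kappa(\hat z_\rho)-\operatorname{val}(z_\rho)\hat z_\rho\bigr)+\Gamma^{-1}\sum_{(\rho,e)\in\mathcal C}w_\rho^2\|\hat s_{\rho e}-s_e(z_\rho)\|^2,\\
\Phi_2&=-\sum_{\rho\in\mathcal R}w_\rho\hat z_\rho\sum_{\sigma>\rho}w_\sigma\operatorname{val}(z_\sigma),\\
\Phi_3&=\sum_p(\pi_p-\hat\pi_p)\bar u_p .
\end{aligned}
$$

By Step 1, an agreeing item of class $\omega$ has $\hat\pi_p=\pi_p$ at every port of every channel $(\omega,i)$. The slacks affect only these channels, so all agreeing items have the same value of $\Phi$.

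Compare an arbitrary item with the agreeing item having the same slacks, whose quantities we mark by $^\circ$. Put

$$
X=\sum_{\rho\in\mathcal R}w_\rho^2(\hat z_\rho-z_\rho)^2,\qquad
Y=\Gamma^{-1}\sum_{(\rho,e)\in\mathcal C}w_\rho^2\|\hat s_{\rho e}-s_e(z_\rho)\|^2 .
$$

Recall that there are $O(1)$ cells, and that $w_\sigma\le w_\rho/(\Gamma^2W)$ for $\sigma>\rho$. Lemma 3.2(i), together with $|x|\le x^2$ for integers $x$, gives

$$
\Phi_1-\Phi_1^\circ\ge X/2+Y,\qquad |\Phi_2-\Phi_2^\circ|=O(X/\Gamma^2).
$$

It remains to estimate

$$
\Phi_3-\Phi_3^\circ=\sum_p(\hat\pi_p^\circ-\hat\pi_p)\bar u_p+\sum_{p,p'}(\pi_p-\hat\pi_p^\circ)(u_{p'}-u_{p'}^\circ). \tag{3.3}
$$

The second sum runs over ordered pairs of distinct ports $p=(\rho,e,i)$ and $p'=(\rho',e',i)$ on a common channel. Note that $|\bar u_p|=O(2^iU_i)$. We distinguish four groups of terms.

1° *First sum, $i=0$.* By Lemma 3.2(iii), a cell $(\sigma,e)\in\mathcal C$ with $\sigma<\rho$ contributes

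$$
O\bigl(w_\rho w_\sigma W\|\hat s_{\sigma e}-s_e(z_\sigma)\|^2\bigr)=O\bigl(\Gamma^{-2}w_\sigma^2\|\hat s_{\sigma e}-s_e(z_\sigma)\|^2\bigr).
$$

The total is $O(Y/\Gamma)$.

2° *First sum, $i\ge1$.* Only rows $\rho\in\mathcal R$ contribute. By Lemma 3.2(iv), the sum over $i$ for one cell is $O(\Gamma^{-1}w_\rho^2(\hat z_\rho-z_\rho)^2)$. The total is $O(X/\Gamma)$.

3° *Second sum, $i=0$.* A nonzero term has $\rho'\in\mathcal R$ and $\hat z_{\rho'}\ne z_{\rho'}$. Rule (a), applied to $\rho'$, shows that $(\sigma,e)\in\mathcal C$ for all $\sigma\le\rho'$. Thus $\pi_p-\hat\pi_p^\circ$ contains only summands with $\rho'<\sigma<\rho$. For these, $w_\rho w_\sigma\le w_{\rho'}^2/(\Gamma^2W)^3$. Since $|u_{p'}-u_{p'}^\circ|\le2U_0$ and $U_0|P_e|=O(W^2)$, the total is $O(X/\Gamma^6)$.

4° *Second sum, $i\ge1$.* A nonzero term has $(\rho',e')\in\mathcal C$. If $\rho<\rho'$, rule (b) gives $\rho\in\mathcal R$, so $\pi_p=\hat\pi_p^\circ$. If $\rho>\rho'$, then $U_i\le B^2\le W^2$ gives

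$$
|\pi_p-\hat\pi_p^\circ|\le2\Gamma^{-1}w_\rho^2K_iU_i\le2\Gamma^{-5}w_{\rho'}^2K_i .
$$

The factor $u_{p'}-u_{p'}^\circ$ is the $i$th coordinate of the integer vector $\hat s_{\rho'e'}-s_{e'}(z_{\rho'})$. The total is therefore $O(Y/\Gamma^4)$.

Altogether $\Phi-\Phi^\circ\ge X/2+Y-O((X+Y)/\Gamma)$. For $\Gamma$ large enough this is positive unless $X=Y=0$, that is, unless the item agrees with $\mathbf z$. □

From now on $\Gamma$ is fixed.

**LEMMA 3.4.** *All total weights in Construction A lie in an interval of $M\Lambda$ integers. This interval splits into $M$ windows of length $\Lambda$, of which at least $2^{-Q^2}M$ contain at least $(W/2)^T$ exposed points each.*

*Proof.* In any selection, the port loads on a channel $(\omega,i)$ sum to at most $GU_i$ in absolute value, and exactly one slack is added to them. Hence the total load vector lies in $\mathcal B$. The total offset is nonnegative and at most $Q^2TWw_1<\Lambda$. Consequently, for $\boldsymbol\tau\in\mathcal B$, a selection has its weight in the window

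$$
J_{\boldsymbol\tau}=\Lambda\beta(\boldsymbol\tau)+\{0,\dots,\Lambda-1\}
$$

if and only if its total load is $\boldsymbol\tau$.

Call $\boldsymbol\tau$ *inner* if $GU_i\le\tau_{\omega i}<R_i-GU_i$ for every channel. The fraction of inner vectors in $\mathcal B$ is

$$
\prod_{i=0}^N\left(\frac{R_i-2GU_i}{R_i+2GU_i}\right)^{Q^2}\ge\Bigl(1-\sum_{i\ge0}2^{-i-2}\Bigr)^{Q^2}=2^{-Q^2}.
$$

Fix an inner $\boldsymbol\tau$ and any $\mathbf z\in D^T$. We can take an item agreeing with $\mathbf z$ from each class and adjust the slacks so that the total load is $\boldsymbol\tau$. On the selections with weight in $J_{\boldsymbol\tau}$, cost minus $\lambda$ times weight differs from the sum of the values $\Phi$ by a constant. By Lemma 3.3, it is minimized exactly when all items agree with $\mathbf z$. Hence the point

$$
\Lambda\beta(\boldsymbol\tau)+\sum_\rho n_\rho w_\rho z_\rho \tag{3.4}
$$

is exposed, where $n_\rho$ is the number of classes with $\rho\in\mathcal R$.

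By Step 1, $1\le n_\rho\le Q^2$. If two strings first differ in position $\rho$, their points (3.4) differ by at least $w_\rho(1-Q^2T/\Gamma^2)>0$. So $J_{\boldsymbol\tau}$ has at least $|D|^T\ge(W/2)^T$ exposed points. □

We can now prove the main result.

**THEOREM 3.5.** *For every $\varepsilon>0$ there are an integer $m$ and a constant $c>0$ with the following property. For all sufficiently large $b$, every algorithm that solves (P1) with $m$ branch factories, at most $b^\varepsilon$ warehouses and capacity $b$, with success probability at least $2/3$, uses at least $cb$ evaluations in the worst case. On the other hand, $m(b+1)$ evaluations suffice.*

*Proof.* The upper bound was noted in Section 2.1. For the lower bound take $L=\max\{2,\lceil10/\varepsilon\rceil\}$. Since $\prod_{i=0}^NU_i=O(B^3)$ and $B\ge2^{4N^2}$, for large $N$ we have

$$
\prod_{i=0}^N(R_i+2GU_i)\le2^{N^2/2+O(N)}B^3\le B^4 .
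$$

Thus $M\le B^{4Q^2}$. In Step 2, each of the at most $Q$ rows and columns offers at most $B^{2Q}$ choices. Hence every class has at most $B^{2Q^2+4}$ items. Changing one slack changes the weight, so every class has two distinct weights.

Write $b_N=M\Lambda$. The definitions give $b_{N+1}/b_N=2^{O(N)}$. Choose the largest $N$ with $2b_N\le b$, and let $r=\lfloor b/b_N\rfloor$. For large $b$ we have $2\le r\le B$ and $rb_N\ge b/2$.

Add a class of $r$ items of cost zero and weights $0,b_N,\dots,(r-1)b_N$. Any two total weights now differ by at most $b$, and each window of Lemma 3.4 is reproduced $r$ times with the same costs. We obtain $t$ disjoint windows, where $2^{-Q^2}rM\le t\le rM$, whose number $E$ of exposed points satisfies

$$
E-2t\ge t\bigl((W/2)^T-2\bigr)=\Omega(rM\Lambda)=\Omega(b).
$$

Here we used $(W/2)^T=(2\Gamma^2)^{-T}\Lambda$. Lemma 2.2 now gives an $\Omega(b)$ lower bound with $m=Q^2+2$ and

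$$
n\le Q^2B^{2Q^2+4}+B+2B^{4Q^2+1}+1\le B^{5Q^2}.
$$

Finally $b\ge W^T=B^{LQ^2/2}$, so $n\le b^{10/L}\le b^\varepsilon$. □

**COROLLARY 3.6.** *Let $\alpha\ge0$ and $\beta<1$ be constants, and let $C$ be any function. No algorithm solves (P1) with at most $C(m)\,n^\alpha b^\beta$ evaluations.*

*Proof.* Apply Theorem 3.5 with $\varepsilon$ so small that $\alpha\varepsilon+\beta<1$. □

**REMARK.** The hard instances have total demand at most $2b$, so the bound is also linear in the total demand. They differ only in $f_m$, so it holds even when all other production costs are known in advance. The theorem depends on oracle access to $f_m$ and makes no claim about costs given by short formulas. Nor does it show that the factor $mn$ in the $O(mnb)$ operation count of [8] is necessary.

### 3.4. Numerical Example

Construction A is too large to display, but a small system illustrates Lemma 2.2. Take two classes with items indexed by $u=0,\dots,4$. Item $u$ has cost $u^2$ in both classes. Its weight is $10u$ in the first and $11u$ in the second.

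A total weight lies in the window $\{40,\dots,44\}$ exactly when the two indices sum to $4$, and

$$
(F(40),\dots,F(44))=(16,10,8,10,16).
$$

All five points are exposed. With $b=84$, the third region has $\tilde h_3(84-v)=-F(v)$ on this window, so five plans tie. Lowering $f_3$ slightly at any one of $41,42,43$ makes the corresponding plan the only optimum. An evaluation at any other integer does not detect the change.

## 4. Upper Bounds for (P1) and (P2)

### 4.1. A Fixed Number of Branch Factories

The number $m$ in Theorem 3.5 has to depend on $\varepsilon$. We show this by combining rounding with the halving argument that Gusfield [5] used for parametric shortest paths (see [4]).

**THEOREM 4.1.** *For fixed $m$, problem (P1) can be solved with $O\bigl(n\,b^{1-1/(\lceil\log_2m\rceil+2)}\bigr)$ evaluations.*

*Proof.* Evaluate every $h_i$ at its break points. By Section 2.1, it remains to consider, for each $i$, the solutions with $\sum_l y_l=b$ in which all $y_l$ with $l\ne i$ are break points. The case $m=1$ is immediate, so let $m\ge2$.

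Represent each choice of these break points by the planar point

$$
\Bigl(b-\sum_{l\ne i}y_l,\ \sum_{l\ne i}h_l(y_l)\Bigr).
$$

Let $I$ be an interval between consecutive break points of $h_i$. By concavity, a best point with abscissa in $I$ is found among the vertices of the lower convex hull of all such points. It suffices to evaluate $h_i$ at the abscissas of these vertices.

Fix an integer $\Delta\ge1$ and group the choices by the value of $\sum_{l\ne i}\lfloor y_l/\Delta\rfloor$. At most $x=b/\Delta+1$ values are relevant, and abscissas in one group differ by less than $m\Delta$. There are $O(\Delta)$ integers within distance $m\Delta$ of an end of $I$. For any other vertex, its whole group lies over $I$, so it is also a vertex of the lower hull of that group.

Split the regions into two nearly equal halves. A group is a union of at most $x$ Minkowski sums of a group for one half and a group for the other. The number of lower hull vertices is subadditive under both union and Minkowski sum. By induction, a group has at most $(n+m)x^{\lceil\log_2m\rceil}$ such vertices.

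With $\gamma=\lceil\log_2m\rceil+1$, the total number of evaluations is therefore $O(n\Delta+nx^\gamma)$. Take $\Delta=\lceil b^{\gamma/(\gamma+1)}\rceil$. □

It follows that any $m$ for which Theorem 3.5 holds satisfies $m\ge2^{1/\varepsilon-3}$. Construction A has $\log\log m=O(\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon\to0$. We do not know the least possible growth of $m$.

### 4.2. The Problem (P2)

Let $f_0$ be the concave cost of the head factory. The master problem of (P2) is to minimize $\sum_i h_i(y_i)+f_0(\sum_i y_i)$ subject to $0\le y_i\le a_i$. In [8] it is solved by the same dynamic program as (P1), in time proportional to the total demand. A standard convex envelope argument shows that here the dependence on the demand can be removed.

**PROPOSITION 4.2.** *Problem (P2) can be solved with at most $2n+m+1$ evaluations and $O(n\log n)$ arithmetic operations.*

*Proof.* The convex envelope $\check h_i$ of $h_i$ is determined by the values of $h_i$ at its break points, and it equals $h_i$ at its own vertices. Finding all the envelopes takes $n+m$ evaluations.

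Start from $\mathbf y=0$ and traverse their edges, at most $n$ in all, in order of increasing slope. This traces the function

$$
\check h(z)=\min\Bigl\{\sum_i\check h_i(y_i):\ \sum_i y_i=z,\ 0\le y_i\le a_i\Bigr\}.
$$

The minimum of $\check h+f_0$ is a lower bound for (P2). By concavity it is attained at an end of one of the edges, and there are at most $n+1$ such points. At each of them every $y_i$ is a vertex of $\check h_i$, so the lower bound is attained. Sorting dominates the arithmetic work. □
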